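\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}
\title{Inference with High-Dimensional Instruments under Unknown Dependence in Both Instruments and Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Jaidee and Wang (2025) give a weak-identification-robust test that allows general error dependence, provided that the instruments are i.i.d.\ across observations, independent of the errors, and proportional in number to the sample size. We relax all three requirements. The instruments may be dependent along an unobserved network, the errors may be conditionally heteroskedastic as well as dependent, and the number of instruments $K$ may diverge at any rate. Our statistic deletes the pairs of observations whose instrument vectors have a large inner product. Its null limit is standard normal under four moments, even when almost all deleted pairs are deleted by mistake. In a Gaussian benchmark whose nonzero correlations between observations are at least $\omega$ in magnitude, robustness to an unknown network can be had without loss of power if and only if $K\omega^2\to\infty$. Our test achieves this whenever it is possible.
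\end{abstract}

\section{Introduction}

Applications with many instruments often involve observations that are not independent. Regions with similar industries have similar shift-share instruments and correlated residuals (Ad\~ao, Koles\'ar and Morales, 2019). Nearby counties share both wind directions and unobserved health shocks. Relatives in a genetic study share both genotypes and environments. In each case the dependence affects the instruments as well as the errors, and the researcher may not know which observations are connected.

Feng, Jaidee and Wang (2025), henceforth FJW, show that a self-normalized Anderson--Rubin (AR) type statistic is asymptotically normal under essentially arbitrary error dependence. Their main theorem assumes that the number of instruments $K$ is proportional to the sample size $N$, and that the instrument vectors are i.i.d., have an independent-component structure, and are independent of the errors. The independence assumptions are the substantive ones. When they hold, permuting the instrument vectors gives an exact test for every $K$, by the argument of Imbens and Rosenbaum (2005). When they fail, the FJW statistic can diverge under the null. For example, if the columns of the instrument matrix are independent $\mathcal N(0,\Omega)$ vectors for a correlation matrix $\Omega$, its mean given the normalized errors $u$ is $\sqrt{K/2}\,(u'\Omega u-1)$.

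This paper extends their theorem to unknown dependence in both instruments and errors. A long instrument vector carries information about which observations are related, and we use it to decide which terms to drop from the quadratic form. We obtain three results.

First, we prove a normal limit for an oracle statistic that knows the dependency graph of the instruments. It contains the FJW theorem, imposes no relation between $K$ and $N$, and allows conditional heteroskedasticity. Second, and mainly, we show that a feasible statistic matches the oracle without any cluster labels, distances or time ordering. The graph need not be estimated consistently, so $K$ can grow far more slowly than $\log N$. Third, we prove that the condition on the strength of the links is sharp in a Gaussian benchmark. If it fails, no test can both control size and retain the power of the FJW test.
\vspace{0.1in}

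\noindent\textbf{Literature Review.} For independent errors, jackknife AR tests are due to Crudu, Mellace and S\'andor (2021) and Mikusheva and Sun (2022). Lim, Wang and Zhang (2024) give a bootstrap version for any $K$. Ding et al.\ (2025) use the unweighted Gram matrix, in the manner of Chen and Qin (2010). If no off-diagonal pair is deleted, our statistic is theirs, computed from demeaned residuals.

For dependent data, Ligtenberg (2023) removes within-cluster terms, and Koles\'ar et al.\ (2026) study general clustered quadratic forms. Huo, Wu and Guo (2026) allow $K>N$ with clusters of bounded size. These methods need known, independent clusters. They do not need our sampling model for the instruments, so the two sets of assumptions are not nested. The sup-score bootstrap of arXiv:2612.36553 covers time series and uses the time ordering, as does the mean test of Ayyala, Park and Roy (2017). Zhang et al.\ (2024) show that random regressors protect least squares inference from unknown error correlation. Leung (2022) handles unknown weak dependence by resampling.

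Learning dependence by thresholding is not our idea. Bai, Choi and Liao (2024) and Cai (2021) threshold covariances estimated from a long panel, and DellaVigna et al.\ (2025) threshold correlations across multiple outcomes. Chen and Liu (2018) detect dependent high-dimensional observations from their inner products. What differs here is that the thresholding determines the center of a quadratic statistic, which must be far more accurate than a standard error. We show that mistaken deletions cancel, so that no uniform control of the $N^2$ inner products is required. The proofs use Stein's method for local dependence (Chen and Shao, 2004) and a second-moment calculation over permutation cycles of the kind used in correlation detection (Elimelech and Huleihel, 2024).
\vspace{0.1in}

Section 2 presents the test and its limit theory. Section 3 proves sharpness in the Gaussian benchmark, and Section 4 concludes. All proofs are in the Appendix.

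\section{Model and Test Statistic}

The model is
\begin{equation}\label{eq:model}
y_i=x_i\beta+\varepsilon_i,\qquad x_i=z_i'\pi+v_i,\qquad i\in[N],
\end{equation}
with scalar $x_i$ and $z_i\in\mathbb R^K$. Intercepts are absorbed in the errors. We test $H_0:\beta=\beta_0$ without restricting $\pi$. Write $Z=(z_1,\dots,z_N)'$ and $y_i^*=y_i-x_i\beta_0$, and let $\hat e$ be the demeaned version of $y^*$. All distributions may change with $N$.

Given a nonrandom threshold $\tau>0$, put
\[
A_{ij}=\mathbf 1\{i=j\text{ or }|z_i'z_j|>\tau\},\qquad H_{ij}=(1-A_{ij})\,z_i'z_j .
\]
For $w\in\mathbb R^N$ define
\[
\widehat T(w)=\sum_{i,j}w_iw_jH_{ij},\qquad
\widehat V(w)=2\sum_{i,j,k,l}w_iw_jw_kw_l\,A_{ik}A_{jl}H_{ij}H_{kl}.
\]
The latter is computed as $2\tr[\{\operatorname{diag}(w)A\operatorname{diag}(w)H\}^2]$. Our statistic is
\begin{equation}
\widehat Q_N=\widehat T(\hat e)\big/\widehat V(\hat e)^{1/2},
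\end{equation}
set to zero if $\widehat V(\hat e)\le0$. The test rejects when $\widehat Q_N>c_\alpha=\Phi^{-1}(1-\alpha)$.

For independent instrument vectors with covariance $\Sigma$, the inner product has standard deviation $\|\Sigma\|_F=(\tr\Sigma^2)^{1/2}$, typically of order $\sqrt K$. For correlated vectors its mean can be of order $K$. The threshold goes between these scales, and we write $t=\tau/\|\Sigma\|_F$.

\begin{assumption}[Instruments]\label{a1}
(i) The $z_i$ have a common law $P$ with mean zero and covariance $\Sigma\neq0$. For a fixed $\kappa$, $\E(w'z_i)^4\le\kappa(w'\Sigma w)^2$ for all $w\in\mathbb R^K$.
(ii) There is a nonrandom, reflexive and symmetric relation $\sim$ on $[N]$ such that $(z_i)_{i\in I}$ and $(z_j)_{j\in J}$ are independent whenever $i\not\sim j$ for all $i\in I$, $j\in J$.
\end{assumption}

We call $i$ and $j$ \emph{linked} if $i\sim j$, and set $d=\max_i\#\{j:j\sim i\}$. The links are unknown. Clusters, multiway clusters and spatial or network moving averages are covered, and the cross-covariances $\E z_iz_j'$ need not be proportional to $\Sigma$. The FJW design satisfies Assumption \ref{a1} with $d=1$.

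\begin{assumption}[Errors]\label{a2}
There are a random element $\xi$ independent of $Z$ and measurable functions $a$, $s>0$, $g_i$ and $b_i$ such that
\[
y_i^*=a(\xi)+s(\xi)u_i,\qquad u_i=g_i(z_i,\xi),\qquad
\sup_z|g_i(z,\xi)|\le b_i(\xi),\qquad \sum_ib_i(\xi)^2=1 .
\]
\end{assumption}

Under $H_0$ this is a condition on $\varepsilon$. The law of $\xi$ is unrestricted, so the dependence of the errors need not follow the links. FJW's setting is $\xi=\varepsilon$, $a=0$, $u=\varepsilon/\|\varepsilon\|$ and $b_i=|u_i|$. Letting $g_i$ vary with $z_i$ adds conditional heteroskedasticity.

Write $\E_\xi$ for expectation given $\xi$, and define
\[
S_i=u_iz_i,\qquad M=\E_\xi\sum_iS_i,\qquad \Gamma=\Var\Big(\sum_iS_i\,\Big|\,\xi\Big),\qquad \sigma^2=2\tr\Gamma^2,
\]
\[
\lambda=\frac{\|\Sigma\|_{op}}{\|\Sigma\|_F},\qquad \zeta=\sqrt d\,\max_ib_i,\qquad \rho=\frac{d\|\Sigma\|_F}{\|\Gamma\|_F}.
\]
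Since $\Gamma\preceq d\Sigma$, we have $\rho\ge1$.

\begin{assumption}[Asymptotic regime]\label{a3}
$\rho^3\zeta+\rho^2\lambda=\op(1)$.
\end{assumption}

The leading case is $\rho=\Op(1)$. The assumption then says that no neighborhood dominates the errors and no eigenvalue dominates $\Sigma$. This case arises if $d$ is bounded and $\Gamma\succeq c\Sigma$ for a constant $c>0$. It also arises if $\Gamma\succeq cd\Sigma$, as when instruments and errors both have effects common to clusters of size $d$. In that situation any $d=o(N)$ is allowed if $\max_ib_i=\Op(N^{-1/2})$.

\begin{thm}[Oracle statistic]\label{t1}
Let $T=\sum_{i\not\sim j}S_i'S_j$, $Q_N=T/\sigma$ and $\varpi_N=\|M\|^2/\sigma$. Under Assumptions \ref{a1}--\ref{a3},
\[
Q_N=\mathcal Z_N+\varpi_N+\op(1+\varpi_N),\qquad \mathcal Z_N\overset d\to\mathcal N(0,1).
\]
\end{thm}

To recover Theorem 1 of FJW, note that in their setting $d=\rho=1$, $M=0$ and $\Gamma=\Sigma$. Their condition $\sum_i|u_i|^3=\op(1)$ is equivalent to $\zeta=\op(1)$. Their statistic equals
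\begin{equation}\label{eq:fjw}
Q_N+\sigma^{-1}\sum_i(u_i^2-N^{-1})\|z_i\|^2 .
\end{equation}
Independent components give $\Var\|z_i\|^2=O(\tr\Sigma^2)$, so the last term is $\Op(\zeta)$. Their conclusion therefore holds whenever $\lambda\to0$, without $K\asymp N$ or a bounded spectrum. They leave the condition $\lambda\to0$ implicit, but it cannot be omitted: Gaussian instruments of rank one give the limit $(\chi_1^2-1)/\sqrt2$.

The feasible statistic can delete unlinked pairs and can keep linked ones. With $z,\tilde z$ independent draws from $P$, the first kind of mistake is governed by
\[
p=\PP(|z'\tilde z|>\tau)\le\kappa^2t^{-4},\qquad D=\int\Big\{\sum_ig_i(z,\xi)\Big\}^2P(dz)\le N,
\]
and the second by
\[
F=\sum_{i\sim j}\E_\xi\big[(1-A_{ij})S_iS_j'\big],\qquad
h=1\vee\max_{i\sim j}\frac{(\E H_{ij}^4)^{1/4}}{\|\Sigma\|_F}\le1\vee t .
\]
From now on we take the representation in Assumption \ref{a2} to be \emph{centered}, meaning that $a$ is chosen so that $\sum_i\E_\xi u_i=0$.

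\begin{thm}[Feasible statistic]\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold for a centered representation. Suppose that
\begin{equation}\label{eq:cond}
\rho^2h^2\big\{\zeta+(1+D/d)^2p^{1/4}\big\}=\op(1)\qquad\text{and}\qquad\|F\|_F=\op(\sigma).
\end{equation}
Then $\widehat V(\hat e)/(s^4\sigma^2)\to1$ in probability, and
\[
\widehat Q_N=Q_N+\frac{\tr F}{\sigma}+\op\Big(1+\varpi_N+\frac{|\tr F|}{\sigma}\Big).
\]
\end{thm}

Thus the only first-order cost of not knowing the graph is the covariance carried by the missed links. This cost vanishes if links are \emph{visible}, in the sense that
\begin{equation}\label{eq:vis}
t\to\infty\qquad\text{and}\qquad\max_{i\sim j,\ i\ne j}\PP(|z_i'z_j|\le\tau)=O(t^{-4}).
\end{equation}

\begin{cor}[Null distribution]\label{c1}
Let Assumptions \ref{a1}--\ref{a3} hold for a centered representation, with $\rho=\Op(1)$, and let \eqref{eq:vis} hold. Suppose that either (a) $D=\Op(d)$, or (b) $\lambda D=\op(d)$ and $p=o(N^{-8})$. Then $\widehat Q_N-Q_N=\op(1)$ and $\widehat Q_N\overset d\to\mathcal N(0,1)$.
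\end{cor}

If $H_0$ holds and $\varepsilon$ is independent of $Z$, then $u=\hat e/\|\hat e\|$ and $D=0$. Case (a) then applies whatever the dependence of the errors, and $t$ may diverge arbitrarily slowly. The condition $\sum_iu_i=\Op(1)$ in FJW's feasible result holds automatically after demeaning.

For heteroskedastic errors, let $\varepsilon_i=\gamma_i(z_i)\xi_i$ with uniformly bounded functions $\gamma_i$, $\E\xi\xi'=\Psi$ and $N/s^2=\Op(1)$. Then $s^2D$ is the variance of $\sum_i\gamma_i(z)\xi_i$ over $z\sim P$, and so $D=\Op(\|\Psi\|_{op})$. Case (a) covers bounded $\|\Psi\|_{op}$. When $\lambda\asymp K^{-1/2}$, case (b) covers $\|\Psi\|_{op}=o(\sqrt K)$. Its condition on $p$ holds if $t/\log N\to\infty$ and $P$ is \emph{sub-Gaussian}, that is, $\|w'z\|_q\le\kappa\sqrt q\,\|w'z\|_2$ for all $w$ and $q\ge2$. Here and below $\|\cdot\|_q$ is the $L^q$ norm.

The second part of \eqref{eq:vis} is empty for independent instrument vectors. Suppose next that $z_i=L_if$, where $f$ has independent standardized entries with bounded fourth moments. Then $\Var(z_i'z_j)\le C\|L_i'L_j\|_F^2=C\tr\Sigma^2$. By Chebyshev's inequality, \eqref{eq:vis} holds if $t\to\infty$ and $|\E z_i'z_j|\ge t^2\|\Sigma\|_F$ on all links. When $\tr\Sigma^2\asymp K$ and $|\E z_i'z_j|/K\ge\omega$ on all links, such a threshold exists as soon as
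\begin{equation}\label{eq:sharp}
K\omega^2\to\infty .
\end{equation}
If $\omega$ is bounded away from zero, one can take $\tau=K^{2/3}$.

We now turn to alternatives, and write $\Delta=\beta-\beta_0$.

\begin{thm}[Power theory]\label{t3}
Let Assumption \ref{a1} hold with $P$ sub-Gaussian, and let $\xi=(\varepsilon,v)$ be independent of $Z$. Let $e$ be the demeaned version of $\varepsilon+\Delta v$, and compute $\sigma,\rho,\zeta$ from $u=e/\|e\|$ and $b_i=|u_i|$. Suppose that $\rho=\Op(1)$, $\zeta+\lambda=\op(1)$, \eqref{eq:vis} holds with $t/\log N\to\infty$, and $N\Delta^2\pi'\Sigma\pi/\|e\|^2=\Op(1/\log N)$. Then
\[
\widehat Q_N=\mathcal Z_N+\varpi_N^*+\op(1+\varpi_N^*),\qquad
\varpi_N^*=\frac{N^2\Delta^2\pi'\Sigma^2\pi}{\|e\|^2\sigma},
\]
where $\mathcal Z_N\overset d\to\mathcal N(0,1)$.
\end{thm}

Power tends to $\Phi(c-c_\alpha)$ if $\varpi_N^*\to c$ in probability, and to one if $\varpi_N^*\to\infty$. With $\|e\|^2\asymp N$ and $\tr\Sigma^2\asymp K$, the detection scale is $\Delta^2\pi'\Sigma^2\pi\asymp d\sqrt K/N$.

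\section{A Gaussian Benchmark}

Could another test dispense with \eqref{eq:sharp}? Fix $d\ge2$ and let $\omega=\omega_N\in(0,1/2]$. Let $\mathcal P_N(\omega)$ consist of the null distributions in \eqref{eq:model} with the following properties.
\begin{itemize}
\item The columns of $Z$ are independent $\mathcal N(0,\Omega)$ vectors. The correlation matrix $\Omega\succeq I_N/2$ has at most $d$ nonzero entries in each row, all of magnitude at least $\omega$.
\item The errors $(\varepsilon,v)$ are independent of $Z$. Almost surely, $\hat e\ne0$ and $\max_i|\hat e_i|\le N^{-1/4}\|\hat e\|$.
\end{itemize}

We measure average power against first stages that point in a random direction. For $c\ge0$, let $\PP_c$ be the law of the data obtained by drawing $\delta\sim\mathcal N(0,\,c\sqrt{2/K}\,N^{-1}I_K)$ and setting
\[
x_i=y_i^*+\nu_i,\qquad z_i=\delta y_i^*+f_i .
\]
Here all $y_i^*$, $\nu_i$ and entries of $f_i$ are standard normal, independent of each other and of $\delta$. The law $\PP_0$ is a null model with $\pi=0$. For $c>0$, each value of $\delta$ gives an i.i.d.\ Gaussian version of \eqref{eq:model} with valid instruments, $\beta=\beta_0+1$, $\varepsilon_i=-\nu_i$ and $\pi=\delta/(1+\|\delta\|^2)$.

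\begin{thm}[Sharp boundary]\label{t4}
Fix $c>0$ and $\alpha\in(0,1)$, and let $N,K\to\infty$ at any relative rate.
\begin{enumerate}
\item[(i)] Among tests of asymptotic level $\alpha$ under $\PP_0$, the largest limiting power under $\PP_c$ is $\Phi(c-c_\alpha)$. The FJW test attains it.
\item[(ii)] Tests $\varphi_N$ satisfying both
\[
\limsup_N\sup_{\PP\in\mathcal P_N(\omega)}\E_\PP\varphi_N\le\alpha
\qquad\text{and}\qquad
\liminf_N\E_{\PP_c}\varphi_N\ge\Phi(c-c_\alpha)
\]
exist if and only if $K\omega^2\to\infty$. In that case $\mathbf 1\{\widehat Q_N>c_\alpha\}$ with $t=(K\omega^2)^{1/4}$ is such a test.
\end{enumerate}
\end{thm}

The boundary has no logarithmic factor in $N$. If $t^2=o(\log N)$, then $p=N^{-o(1)}$ in this model. The test then deletes $N^{2-o(1)}$ unlinked pairs on average, while there are at most $dN$ links. It still has correct asymptotic size and optimal power.

\section{Conclusion}

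The normal limit of FJW extends to instruments that are dependent along an unknown graph and to conditionally heteroskedastic errors, once pairs with large inner products are deleted. The number of instruments may diverge at any rate, and in the Gaussian benchmark the required link strength is the weakest possible.

Some restrictions remain. Like FJW, we assume centered instruments with a common marginal law, and we do not cover fixed $K$. The threshold must lie below the strength of the links that matter. Our results are asymptotic, and we report no simulations. A data-driven threshold and general control variables are natural next steps.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ad\~ao, R., M. Koles\'ar and E. Morales (2019). Shift-share designs: Theory and inference. \emph{Quarterly Journal of Economics} 134.

Arratia, R., A. D. Barbour and S. Tavar\'e (2003). \emph{Logarithmic Combinatorial Structures: A Probabilistic Approach}. European Mathematical Society.

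Ayyala, D. N., J. Park and A. Roy (2017). Mean vector testing for high-dimensional dependent observations. \emph{Journal of Multivariate Analysis} 153.

Bai, J., S. H. Choi and Y. Liao (2024). Standard errors for panel data models with unknown clusters. \emph{Journal of Econometrics} 240.

Cai, Y. (2021). Panel data with unknown clusters. arXiv:2106.05503.

Chen, L. H. Y. and Q.-M. Shao (2004). Normal approximation under local dependence. \emph{Annals of Probability} 32.

Chen, S. X. and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Annals of Statistics} 38.

Chen, X. and W. Liu (2018). Testing independence with high-dimensional correlated samples. \emph{Annals of Statistics} 46.

Crudu, F., G. Mellace and Z. S\'andor (2021). Inference in instrumental variable models with heteroskedasticity and many instruments. \emph{Econometric Theory} 37.

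DellaVigna, S., G. Imbens, W. Kim and D. Ritzwoller (2025). Using multiple outcomes to adjust standard errors for spatial correlation. arXiv:2504.13295.

Ding, J., X. Guo, Y. Shi and Y. Wang (2025). Inference of high-dimensional weak instrumental variable regression models without ridge-regularization. arXiv:2504.20686.

Elimelech, D. and W. Huleihel (2024). Detection of correlated random vectors. arXiv:2401.13429.

Feng, Q., S. Jaidee and W. Wang (2025). Robust inference with high-dimensional instruments. arXiv:2506.23834.

Huo, Z., J. Wu and X. Guo (2026). High-dimensional instrumental variable tests with clustered data. arXiv:2612.04992.

Imbens, G. and P. Rosenbaum (2005). Robust, accurate confidence intervals with a weak instrument: Quarter of birth and education. \emph{Journal of the Royal Statistical Society A} 168.

Koles\'ar, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

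Leung, M. (2022). Dependence-robust inference using resampled statistics. \emph{Journal of Applied Econometrics} 37.

Ligtenberg, J. (2023). Inference in IV models with clustered dependence, many instruments and weak identification. Working paper.

Lim, D., W. Wang and Y. Zhang (2024). A dimension-agnostic bootstrap Anderson--Rubin test for instrumental variable regressions. arXiv:2412.01603.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89.

Ross, N. (2011). Fundamentals of Stein's method. \emph{Probability Surveys} 8.

\emph{Unified bootstrap inference with high-dimensional weak instruments in time series} (2026). arXiv:2612.36553.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Zhang, Z., P. Ding, W. Zhou and H. Wang (2024). With random regressors, least squares inference is robust to correlated errors with unknown correlation structure. arXiv:2410.05567.

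\endgroup

\appendix
\section{Technical details}

Except in the proof of Theorem \ref{t4}, expectations are conditional on $\xi$, so the $g_i$ and $b_i$ are nonrandom. In the lemmas and the proofs of Theorems \ref{t1} and \ref{t2}, constants $C$ depend only on $\kappa$. The conditional bounds therefore give unconditional limits by Markov's inequality and bounded convergence.

We rescale so that $s=1$ and $\tr\Sigma^2=1$. Then $\tau=t$, $\|\Sigma\|_{op}=\lambda$ and $\sigma=\sqrt2\,d/\rho$. We may assume $\zeta\le1$, and we have $d/N\le\zeta^2$. Put
\[
\mu_i=\E S_i,\qquad W_i=S_i-\mu_i,\qquad \Gamma_{ij}=\E W_iW_j',\qquad M_i=\sum_{j:j\sim i}\mu_j .
\]
We often use that $\sum_{i\sim j}b_ib_j\le d$, and that $\Var\sum_iX_i\le d\sum_i\Var X_i$ when each $X_i$ is a function of $z_i$.

\begin{lem}[Moments]\label{l1}
\begin{enumerate}
\item[(a)] For independent $z,\tilde z\sim P$, $\E(z'\tilde z)^4\le\kappa^2$. If $i\not\sim j$, then $\|W_i'W_j\|_4\le Cb_ib_j$.
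\item[(b)] For all $i,j$ and any scalar random variable $X$, $\|\E Xz_iz_j'\|_F\le\sqrt\kappa\|X\|_2$ and $\|\E Xz_i\|\le\sqrt\lambda\|X\|_2$.
\item[(c)] $\|\mu_i\|\le\sqrt\lambda\,b_i$, $\|M_i\|^2\le d\lambda$, $\|M\|^2\le\lambda D$, $\|\Gamma_{ij}\|_F\le Cb_ib_j$ and $\|\Gamma_{ij}\|_{op}\le\lambda b_ib_j$.
\item[(d)] If $P$ is sub-Gaussian, then $p\le Ce^{-t/C}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Diagonalizing $\Sigma$ and using Minkowski's inequality gives $\|z'\Sigma z\|_2\le\sqrt\kappa\tr\Sigma^2$. Hence $\E(z'\tilde z)^4\le\kappa\E(z'\Sigma z)^2\le\kappa^2$. This bounds $\|S_i'S_j\|_4$, and centering costs a factor of at most four by Jensen's inequality.

(b) Let tildes denote an independent copy of $(X,z_i,z_j)$. By H\"older's inequality and (a),
\[
\|\E Xz_iz_j'\|_F^2=\E\big[X\tilde X(z_i'\tilde z_i)(z_j'\tilde z_j)\big]\le\kappa\|X\|_2^2 .
\]
The second bound is Cauchy--Schwarz applied to $\E Xw'z_i$ for unit vectors $w$.

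(c) The first four bounds follow from (b), using $M=\int z\sum_ig_i(z)\,P(dz)$. The last follows from $\Var(w'S_i)\le\lambda b_i^2\|w\|^2$.

(d) As in (a), $\|z'\tilde z\|_q\le\kappa\sqrt q\,\|z'\Sigma z\|_{q/2}^{1/2}\le\kappa^2q$. Apply Markov's inequality with $q$ proportional to $t$.
\end{proof}

For a tuple $\bi=(i_1,\dots,i_r)$, join two distinct positions when their indices are linked. Equal indices are linked. A position is \emph{isolated} if it is joined to no other. The tuple is \emph{covered} if no position is isolated, and \emph{paired} if every connected component has two positions. Write $b_\bi=\prod_ab_{i_a}$, $u_\bi=\prod_au_{i_a}$ and $z_\bi=(z_{i_1},\dots,z_{i_r})$. The next two lemmas use the envelopes only through $\sum_ib_i^2\le1$ and $\sqrt d\max_ib_i\le\zeta\le1$.

\begin{lem}[Counting]\label{l2}
For $r\le8$, the sum of $b_\bi$ over covered tuples is at most $Cd^{r/2}$. The sum over covered tuples that are not paired is at most $Cd^{r/2}\zeta$, and at most $Cd^{r/2}\zeta^2$ if $r$ is even.
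\end{lem}

\begin{proof}
Let $k\ge2$. Choosing a spanning tree shows that at most $Cd^{k-1}$ connected $k$-tuples have a given index in a given position. Since $b_\bi\le k^{-1}\sum_ab_{i_a}^k$, the sum over connected $k$-tuples is at most $Cd^{k-1}\sum_ib_i^k\le Cd^{k/2}\zeta^{k-2}$. Multiplying over components, covered tuples with $m$ components contribute at most $Cd^{r/2}\zeta^{r-2m}$.
\end{proof}

The next lemma expresses the cancellation among mistaken deletions. Its bound does not involve $N$ or $K$, and the kernel need not be centered.

\begin{lem}[Cancellation]\label{l3}
Let $r\le4$. For $\bi\in[N]^r$, let $\psi_\bi$ be a measurable function that depends on $\bi$ only through the set of isolated positions and the indices in the other positions. Let $\mathcal F_\bi$ be generated by the instrument vectors in the non-isolated positions. If $\E\{\E[\psi_\bi(z_\bi)^2\mid\mathcal F_\bi]^{1/2}\}\le\eta$ for every $\bi$, then
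\[
\E\Big|\sum_\bi u_\bi\psi_\bi(z_\bi)\Big|\le C(d+D)^{r/2}\eta .
\]
\end{lem}

\begin{proof}
Put $L=d+D$. For $J\subset[N]$, let $J^{(q)}$ be the set of tuples in $J^q$ whose positions are all isolated. For a tuple $\bn$, let $J_\bn$ be the set of elements of $J$ linked to no entry of $\bn$. Empty products equal one.

\emph{Step 1.} For $q\le8$ and $|J^c|\le12d$, define $m_{J,q}(w_1,\dots,w_q)=\sum_{\bj\in J^{(q)}}\prod_ag_{j_a}(w_a)$. We claim that
\begin{equation}\label{eq:m}
\|m_{J,q}\|_{L^2(P^q)}\le CL^{q/2}.
\end{equation}
For $q=1$ the norm is at most $\sqrt D+\sum_{j\notin J}b_j\le\sqrt D+\sqrt{12d}$. In general, expand the indicator $\prod_{a<a'}(1-\mathbf 1\{j_a\sim j_{a'}\})$ as a signed sum over graphs on the $q$ positions. Consider a graph whose edges touch $k$ positions. The sum over those $k$ indices is bounded pointwise by $Cd^{k/2}$, by Lemma \ref{l2}. Each remaining index is summed freely and gives a factor $m_{J,1}(w_a)$. This proves \eqref{eq:m}.

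\emph{Step 2.} For $q\le4$, $|J^c|\le4d$ and $\phi\in L^2(P^q)$, we claim that
\begin{equation}\label{eq:sep}
\E\Big\{\sum_{\bj\in J^{(q)}}u_\bj\phi(z_\bj)\Big\}^2\le CL^q\|\phi\|_{L^2(P^q)}^2 .
\end{equation}
Expand the square as a sum over $2q$-tuples. Group them by the set of isolated positions, say $k$ in number, and by the covered tuple $\bn=(\bn_1,\bn_2)$ in the remaining positions of the two halves. In a nonempty group the isolated indices range over exactly $J_\bn^{(k)}$. Their instrument vectors are i.i.d.\ with law $P$ and independent of $z_\bn$. Up to the order of arguments, the group therefore contributes
\[
\E\Big[u_\bn\int m_{J_\bn,k}(w_1,w_2)\,\phi(z_{\bn_1},w_1)\,\phi(z_{\bn_2},w_2)\,dP^k(w_1,w_2)\Big],
\]
where $w_1,w_2$ collect the isolated arguments of the two halves. By Cauchy--Schwarz and \eqref{eq:m}, its absolute value is at most
\[
Cb_\bn L^{k/2}\,\E\big[\|\phi(z_{\bn_1},\cdot)\|_{L^2}\|\phi(z_{\bn_2},\cdot)\|_{L^2}\big]\le Cb_\bn L^{k/2}\|\phi\|_{L^2(P^q)}^2 .
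\]
The last step uses that each of $z_{\bn_1}$ and $z_{\bn_2}$ has i.i.d.\ entries, since each half lies in $J^{(q)}$. Lemma \ref{l2} gives $\sum_\bn b_\bn\le Cd^{q-k/2}$, and \eqref{eq:sep} follows.

\emph{Step 3.} Group the tuples $\bi\in[N]^r$ in the same way, with $q$ isolated positions and a covered tuple $\bn$ in the others. Within a group $\psi_\bi$ is a single function $\psi$, and the isolated indices range over $[N]_\bn^{(q)}$. The family $(z_j:j\in[N]_\bn)$ is independent of $z_\bn$. Apply \eqref{eq:sep} given $z_\bn$, with $\phi=\psi(z_\bn,\cdot)$. The group sum then has expected absolute value at most $Cb_\bn L^{q/2}\eta$. Finally, $\sum_\bn b_\bn\le Cd^{(r-q)/2}$ by Lemma \ref{l2}.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

With $U=\sum_{i\not\sim j}W_i'W_j$,
\[
T=U+\|M\|^2+2\sum_iW_i'(M-M_i)-\sum_{i\sim j}\mu_i'\mu_j .
\]
By Lemma \ref{l1}, the last sum is at most $d\lambda$ in absolute value. The linear term has mean zero and variance at most $Cd\lambda(\|M\|^2+d\lambda)$. Since $d\lambda/\sigma\le\rho\lambda$, both terms are $\op(\sigma+\|M\|^2)$. It remains to prove that $\mathcal Z_N=U/\sigma$ is asymptotically standard normal.

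\emph{The variance.} Write $X_{ijkl}=(W_i'W_j)(W_k'W_l)$ for $i\not\sim j$ and $k\not\sim l$. Its mean vanishes unless $(i,j,k,l)$ is covered. If the tuple is paired as $\{i,k\},\{j,l\}$, the mean is $\tr(\Gamma_{ik}'\Gamma_{jl})$. The sum of these traces over all $i\sim k$, $j\sim l$ is $\tr\Gamma^2$. The other possible pairing is symmetric. Bounding the tuples that are not paired by Lemmas \ref{l1} and \ref{l2}, we get
\begin{equation}\label{eq:EU}
|\E U^2-\sigma^2|\le Cd^2\zeta^2 .
\end{equation}

\emph{Stein's identity.} Let $U_i=\sum_{j:j\not\sim i}W_i'W_j$. Let $R_i$ be the sum of the terms of $U$ that involve an index linked to $i$, so that
\[
R_i=\sum_{k:k\sim i}\ \sum_{l:l\not\sim k}c_{il}W_k'W_l,\qquad c_{il}=2-\mathbf 1\{l\sim i\}.
\]
The centered vector $W_i$ is independent of $(\sum_{j:j\not\sim i}W_j,\,U-R_i)$. Hence $\E U_if(U-R_i)=0$ for Lipschitz $f$. With $\Lambda=\sum_iU_iR_i$, Taylor's theorem gives
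\begin{equation}\label{eq:stein}
|\E Uf(U)-\E\Lambda f'(U)|\le\tfrac12\|f''\|_\infty\sum_i\E|U_i|R_i^2 .
\end{equation}
Taking $f$ to be the identity shows that $\E\Lambda=\E U^2$.

\emph{The remainder.} Fix $k$ and coefficients $|c_l|\le2$. In the fourth moment of $\sum_{l:l\not\sim k}c_lW_k'W_l$, only covered tuples $(l_1,\dots,l_4)$ contribute. That moment is thus at most $Cd^2b_k^4$. So $\|U_i\|_4\le C\sqrt d\,b_i$ and $\|R_i\|_4\le C\sqrt d\sum_{k:k\sim i}b_k$. Lemma \ref{l2} with $r=3$ now yields
\[
\sum_i\E|U_i|R_i^2\le Cd^{3/2}\sum_i\sum_{k,k'\sim i}b_ib_kb_{k'}\le Cd^3\zeta .
\]

\emph{The variance of $\Lambda$.} This is a sum, with bounded coefficients, of covariances between $X_{ijkl}$ and $X_{i'j'k'l'}$, where $i\sim k$ and $i'\sim k'$. By H\"older's inequality each covariance is at most $Cb_\bi$ in absolute value, where $\bi$ is the combined 8-tuple. It vanishes unless $\bi$ is covered and some link connects its two halves. The tuples that are not paired contribute at most $Cd^4\zeta^2$.

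In the remaining tuples, $\{i,k\}$ and $\{i',k'\}$ are components, and $j,l$ are matched with $j',l'$ in some order. Both factors then have mean zero. The mean of their product is the trace of a product of four matrices $\Gamma_{\cdot\cdot}$, one for each component. Bounding two of them in Frobenius norm and two in operator norm gives $C\lambda^2b_\bi$. Hence $\Var\Lambda\le Cd^4(\zeta^2+\lambda^2)$.

The Wasserstein distance between a variable $X$ and $\mathcal N(0,1)$ is at most the supremum of $|\E f'(X)-\E Xf(X)|$ over $\|f'\|_\infty\le1$, $\|f''\|_\infty\le2$ (Ross, 2011, Theorem 3.1). By \eqref{eq:EU}, \eqref{eq:stein} and the last two bounds, this distance for $U/\sigma$ is at most
\[
\E|\Lambda/\sigma^2-1|+Cd^3\zeta/\sigma^3\le C(\rho^2\lambda+\rho^3\zeta).
\]
Assumption \ref{a3} completes the proof. \qed

\subsection{Proof of Theorem \ref{t2}}

We first study $\widehat T(u)$ and $\widehat V(u)$, and treat demeaning last.

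\emph{Step 1: deleted pairs that are not linked.} Put $\widetilde A_{ij}=A_{ij}\mathbf 1\{i\sim j\}$ and $\widetilde H_{ij}=(1-\widetilde A_{ij})z_i'z_j$. Let $\widetilde T,\widetilde V$ be the versions of $\widehat T(u),\widehat V(u)$ built from these matrices. For all $i,j$ we have $\|\widetilde H_{ij}\|_4\le Ch$.

The kernel $H_{ij}-\widetilde H_{ij}$ vanishes if $i\sim j$. Otherwise it equals $-z_i'z_j\mathbf 1\{|z_i'z_j|>t\}$, whose $L^2$ norm is at most $Cp^{1/4}$. Lemma \ref{l3} gives
\[
\E|\widehat T(u)-\widetilde T|\le C(d+D)p^{1/4}.
\]

For the variance estimator, take $\bi=(i,j,k,l)$ and
\[
\psi_\bi=A_{ik}A_{jl}H_{ij}H_{kl}-\widetilde A_{ik}\widetilde A_{jl}\widetilde H_{ij}\widetilde H_{kl}.
\]
As a function, $\psi_\bi$ depends on $\bi$ only through the equalities and links among its entries, so it has the form required in Lemma \ref{l3}. Each of the two products equals either $0$ or $\widetilde H_{ij}\widetilde H_{kl}$. They agree outside an event $\mathcal E$ of probability at most $4p$. Given $\mathcal F_\bi$, each of the four instrument vectors is either fixed or an independent draw from $P$. Thus $\widetilde H_{ij}$ and $\widetilde H_{kl}$ are conditionally independent, and
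\[
\E[\psi_\bi^2\mid\mathcal F_\bi]^{1/2}\le\PP(\mathcal E\mid\mathcal F_\bi)^{1/4}\,
\E[\widetilde H_{ij}^4\mid\mathcal F_\bi]^{1/4}\,\E[\widetilde H_{kl}^4\mid\mathcal F_\bi]^{1/4}.
\]
By H\"older's inequality the right side has mean at most $Ch^2p^{1/4}$. Lemma \ref{l3} gives
\[
\E|\widehat V(u)-\widetilde V|\le Ch^2(d+D)^2p^{1/4}.
\]

\emph{Step 2: linked pairs.} The difference $\widetilde T-T=\sum_{i\sim j}u_iu_jH_{ij}$ has mean $\tr F$. Only connected 4-tuples contribute to its variance, which is therefore at most $Ch^2d^2\zeta^2$.

Next let $B_{ik}=\E A_{ik}S_iS_k'$ and $B=\sum_{i\sim k}B_{ik}$. Lemma \ref{l1} gives $\|B_{ik}\|_F\le Cb_ib_k$. The sum $\widetilde V/2$ runs over $i\sim k$ and $j\sim l$, and each term has $L^2$ norm at most $Ch^2b_\bi$. For a paired tuple the term has mean $\tr(B_{ik}'B_{jl})$. By Lemma \ref{l2},
\[
|\E\widetilde V-2\|B\|_F^2|\le Ch^2d^2\zeta^2 .
\]
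Two terms are independent unless a link connects their tuples. In that case the combined 8-tuple is covered but not paired, so $\Var\widetilde V\le Ch^4d^4\zeta^2$. Together with Step 1, this gives
\begin{align}
\E|\widehat T(u)-T-\tr F|&\le Ch\{d\zeta+(d+D)p^{1/4}\},\label{eq:T}\\
\E|\widehat V(u)-2\|B\|_F^2|&\le Ch^2\{d^2\zeta+(d+D)^2p^{1/4}\}.\label{eq:V}
\end{align}
By \eqref{eq:cond} these bounds are $\op(\sigma)$ and $\op(\sigma^2)$. Also $B=\Gamma+\sum_{i\sim k}\mu_i\mu_k'-F$, so $\|B-\Gamma\|_F\le d\lambda+\|F\|_F=\op(\sigma)$. Centering has not been used so far.

\emph{Step 3: demeaning.} Let $u_i^\theta=u_i+c$, where $c=\theta\sqrt d/N$. Then $\hat e=u^{\hat\theta}$ with $\hat\theta=-\sum_iu_i/\sqrt d$. Centering gives $\E\hat\theta^2\le1$.

Fix $\theta\in\{0,1,2,3,4\}$, so that $c\sqrt N\le4\zeta$. The shifted envelopes satisfy $\sum_i(b_i+c)^2\le25$ and $\sqrt d\max_i(b_i+c)\le5\zeta$. The shifted value of $D$ is at most $2D+32d$. Hence \eqref{eq:T} and \eqref{eq:V} hold for $u^\theta$, with larger constants and with the corresponding $T^\theta,F^\theta,B^\theta$. Since $\sum_{i\sim j}(cb_i+cb_j+c^2)\le Cd\zeta$, Lemma \ref{l1}(b) and the definition of $h$ give
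\[
\|B^\theta-B\|_F\le Cd\zeta,\qquad|\tr F^\theta-\tr F|\le Chd\zeta .
\]
Moreover,
\[
T^\theta-T=2c\sum_{i\not\sim j}z_i'W_j+c^2\sum_{i\not\sim j}z_i'z_j+2c\sum_iz_i'(M-M_i).
\]
Only covered tuples contribute to the second moments of the first two sums. Lemma \ref{l2}, with weights $(b_i+N^{-1/2})/2$, bounds their $L^2$ norms by $Cd\sqrt N$ and $CdN$. The third sum has second moment at most $2Nd\lambda(\|M\|^2+d\lambda)$. Thus $\|T^\theta-T\|_2\le C\zeta(d+\sqrt{d\lambda}\|M\|)$.

It follows that
\[
\frac{\widehat T(u^\theta)-T-\tr F}{\sigma+\|M\|^2}\qquad\text{and}\qquad\frac{\widehat V(u^\theta)}{\sigma^2}-1
\]
are $\op(1)$ at five fixed values of $\theta$. Both are polynomials in $\theta$ of degree at most four. By Lagrange interpolation their coefficients are $\op(1)$, and so are their values at $\hat\theta=\Op(1)$. Theorem \ref{t1} gives $Q_N=\Op(1+\varpi_N)$, and both claims follow. \qed

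\subsection{Proof of Corollary \ref{c1}}

On links, $|H_{ij}|\le t(1-A_{ij})$. So \eqref{eq:vis} and Lemma \ref{l1}(b) give
\begin{equation}\label{eq:F}
h=O(1),\qquad|\tr F|=O(d/t^3),\qquad\|F\|_F=O(d/t^2).
\end{equation}
Since $\rho=\Op(1)$, the last two quantities are $\op(\sigma)$. Next, $(1+D/d)^2p^{1/4}=\op(1)$. This follows from $p\to0$ in case (a), and from $D\le N$ in case (b). In both cases $\varpi_N\le\rho\lambda D/d=\op(1)$ by Lemma \ref{l1}(c). Now apply Theorems \ref{t1} and \ref{t2}. \qed

\subsection{Proof of Theorem \ref{t3}}

Up to location and scale, $y_i^*=u_i+\ell(z_i)$ with $\ell(z)=\Delta\pi'z/\|e\|$. Put $\nu^2=N\E\ell(z)^2=\Op(1/\log N)$. Let $\bar\ell=\ell\,\mathbf 1\{|\ell|\le L\}$, where $L=C\nu\sqrt{(\log N)/N}$ and $C$ is large enough that $P(|\ell|>L)\le N^{-4}$. With probability at least $1-N^{-3}$, the statistic equals the one computed from the centered functions
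\[
g_i(z)=u_i+\bar\ell(z)-\E\bar\ell .
\]
Their envelopes $|u_i|+2L$ have Euclidean norm at least one and of order $\Op(1)$. Also $\sqrt d\max_i(|u_i|+2L)=\Op(\zeta)$.

Let $M_g$ and $\Gamma_g$ be the mean and covariance of $\sum_ig_i(z_i)z_i$. We have $\|\ell-\bar\ell\|_2\le C\nu N^{-3/2}$ and $\|\bar\ell-\E\bar\ell\|_4\le C\nu N^{-1/2}$. Lemma \ref{l1}(b) therefore gives
\[
\big\|M_g-N\Delta\Sigma\pi/\|e\|\big\|\le C\nu/\sqrt N,\qquad
\|\Gamma_g-\Gamma\|_F=\Op\{d(\nu+\nu^2+\lambda)\}=\op(\sigma).
\]
Since $1/\sigma=\Op(1)$, it follows that $\|M_g\|^2/(\sqrt2\|\Gamma_g\|_F)=\varpi_N^*+\op(1+\varpi_N^*)$. This ratio does not change when the $g_i$ are rescaled so that their envelopes have unit norm. The rescaled functions satisfy Assumptions \ref{a2} and \ref{a3}. They satisfy \eqref{eq:cond}, with a negligible trace term, by \eqref{eq:F}, $D\le N$ and Lemma \ref{l1}(d). Theorems \ref{t1} and \ref{t2} give the result. \qed

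\subsection{Proof of Theorem \ref{t4}}

Expectations are now unconditional and the instruments are not rescaled. Put
\[
w=\frac{y^*}{\|y^*\|},\qquad G_N=\frac{\|Z'w\|^2-K}{\sqrt{2K}},\qquad\varphi_N^*=\mathbf 1\{G_N>c_\alpha\}.
\]
Under $\PP_0$, $\|Z'w\|^2\sim\chi^2_K$, so $G_N\overset d\to\mathcal N(0,1)$.

\emph{Part (i).} Under $\PP_c$ and given $(y^*,x)$, the vector $Z'w$ is $\mathcal N(0,(1+a)I_K)$, where $a=c\sqrt{2/K}\,\|y^*\|^2/N$. It is independent of $(I-ww')Z$, whose law does not depend on $c$. Thus $L_c=d\PP_c/d\PP_0$ satisfies, under $\PP_0$,
\[
\log L_c=\frac{a\|Z'w\|^2}{2(1+a)}-\frac K2\log(1+a)=cG_N-\frac{c^2}2+\op(1).
\]
By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), $\PP_c$ is contiguous to $\PP_0$, and $G_N\overset d\to\mathcal N(c,1)$ under $\PP_c$.

Let $k=\exp(cc_\alpha-c^2/2)$ and $\varphi_N^\dagger=\mathbf 1\{L_c>k\}$. This test agrees with $\varphi_N^*$ with probability tending to one under both laws. For any test $\varphi_N$,
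\begin{equation}\label{eq:np}
0\le\E_{\PP_0}\big[|\varphi_N^\dagger-\varphi_N|\,|L_c-k|\big]
=\E_{\PP_c}(\varphi_N^\dagger-\varphi_N)-k\,\E_{\PP_0}(\varphi_N^\dagger-\varphi_N).
\end{equation}
This proves the power bound. Under $\PP_0$ the FJW statistic differs from $G_N$ by $(K-\|Z\|_F^2/N)/\sqrt{2K}=\Op(N^{-1/2})$. By contiguity it attains the bound.

\emph{Part (ii), sufficiency.} Take any sequence of laws in $\mathcal P_N(\omega)$, and link $i$ and $j$ when $\Omega_{ij}\neq0$. With $u=\hat e/\|\hat e\|$ we have $\Sigma=I_K$ and $\Gamma=(u'\Omega u)I_K$. Hence $\rho\le2d$, $\lambda=K^{-1/2}$, $\zeta\le\sqrt dN^{-1/4}$ and $D=0$. On a link, $z_i'z_j/\sqrt K$ has variance at most $2$ and a mean of magnitude at least $\sqrt K\omega=t^2$. So \eqref{eq:vis} holds, and by Corollary \ref{c1} the rejection probability tends to $\alpha$. As the sequence was arbitrary, the convergence is uniform.

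Corollary \ref{c1} also applies under $\PP_0$, where it gives $\widehat Q_N=Q_N+\op(1)$. Given $y^*$, the difference $Q_N-G_N$ has mean zero and variance at most $\|uu'-ww'\|_F^2+\sum_iw_i^4=\op(1)$. Thus $\widehat Q_N-G_N=\op(1)$ under $\PP_0$, and by contiguity under $\PP_c$. The power tends to $\Phi(c-c_\alpha)$.

\emph{Part (ii), necessity.} Suppose that $\varphi_N$ has both properties, and that $\sqrt K\omega\le\theta<\infty$ along a subsequence. We work along this subsequence. Given $(y^*,x)$, the law $\PP_0$ belongs to $\mathcal P_N(\omega)$ with probability tending to one. Hence $\limsup\E_{\PP_0}\varphi_N\le\alpha$, and the right side of \eqref{eq:np} tends to zero. Since $L_c$ has a continuous limit law,
\begin{equation}\label{eq:equiv}
\E_{\PP_0}|\varphi_N-\varphi_N^*|\to0 .
\end{equation}

We now construct a mixture $\mathbb Q$ of null laws under which $\varphi_N^*$ overrejects. Let $r=\theta/\sqrt K$, so that $\omega\le r\le1/2$ eventually, and let $n=\lfloor N/2\rfloor$. Draw $(y^*,x)$ as under $\PP_0$, and independently draw a uniform permutation $\varsigma$ of $[n]$. Let $\Omega_\varsigma$ be the symmetric matrix with unit diagonal, entries $r\operatorname{sgn}(y_i^*y_{n+\varsigma(i)}^*)$ at the pairs $\{i,n+\varsigma(i)\}$, and zeros elsewhere. Draw the columns of $Z$ independently from $\mathcal N(0,\Omega_\varsigma)$.

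Given $(y^*,x,\varsigma)$, the errors are constants and so are independent of $Z$. This conditional law belongs to $\mathcal P_N(\omega)$ with probability tending to one. Therefore
\begin{equation}\label{eq:level}
\limsup\E_{\mathbb Q}\varphi_N\le\alpha .
\end{equation}
On the other hand, $\|Z'w\|^2$ is conditionally distributed as $(w'\Omega_\varsigma w)\chi_K^2$. By the law of large numbers, $w'\Omega_\varsigma w=1+r\{m+\op(1)\}$, where $m=(\E|y_1^*|)^2>0$. Hence
\begin{equation}\label{eq:over}
\E_{\mathbb Q}\varphi_N^*\to\Phi(\theta m/\sqrt2-c_\alpha)>\alpha .
\end{equation}

It remains to transfer \eqref{eq:equiv} to $\mathbb Q$. Let $\tilde\varsigma$ be an independent copy of $\varsigma$. Gaussian integration gives
\[
\E_{\PP_0}\Big(\frac{d\mathbb Q}{d\PP_0}\Big)^2
=\E\det\{I-(\Omega_\varsigma-I)(\Omega_{\tilde\varsigma}-I)\}^{-K/2}
=\E\prod_{l\ge1}(1-r^{2l})^{-KC_l},
\]
where $C_l$ counts the $l$-cycles of the uniform permutation $\tilde\varsigma^{-1}\varsigma$. For the second equality, conjugate by $\operatorname{diag}(\operatorname{sgn}y_i^*)$. The product of the two off-diagonal parts becomes $r^2$ times a block-diagonal matrix with two permutation blocks of that cycle type, plus a zero block if $N$ is odd. An $l$-cycle in either block contributes $1-r^{2l}$ to the determinant.

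For nonnegative integers $k_l$, cycle counts satisfy $\E\prod_l\binom{C_l}{k_l}\le\prod_l(l^{k_l}k_l!)^{-1}$ (Arratia, Barbour and Tavar\'e, 2003, Lemma 1.1). Put $a_l=(1-r^{2l})^{-K}-1$, so that $0\le a_l\le2Kr^{2l}e^{2\theta^2}$. By the binomial theorem,
\[
\E\prod_l(1+a_l)^{C_l}\le\exp\Big(\sum_la_l/l\Big)\le\exp\big(3\theta^2e^{2\theta^2}\big).
\]
The second moment is thus bounded. By Cauchy--Schwarz and \eqref{eq:equiv}, $\E_{\mathbb Q}|\varphi_N-\varphi_N^*|\to0$. This contradicts \eqref{eq:level} and \eqref{eq:over}. \qed

\end{document}
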